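# The time to pure play of regularized learning under uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long "follow-the-regularized-leader" (FTRL) takes to come within $\varepsilon$ of pure play when payoffs are observed with noise. For exponential weights, Cauvin, Legacci and Mertikopoulos bounded the expected time by $\exp(O(\varepsilon^{-2}))$, one player at a time. We show that in every finite game, under any martingale noise with bounded, uniformly elliptic covariance, all players become almost pure *simultaneously* in expected time $\exp\big((\log\frac1\varepsilon)^{1/2+o(1)}\big)$. This is smaller than every power of $1/\varepsilon$. For a general regularizer the bound is $\exp(L^{1/2+o(1)})$, where $L$ is the score gap that makes a strategy $\varepsilon$-pure. We then prove that the exponent $1/2$ is optimal in the worst case, already for six players with two actions each and a noise intensity that is arbitrarily close to constant.

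## 1. Introduction

Noise changes the long-run behavior of no-regret learning. In Matching Pennies, for instance, the deterministic FTRL dynamics cycle away from the boundary of the strategy space, while their noisy counterpart does not stay away from it. Cauvin, Legacci and Mertikopoulos [4] showed that this is a general phenomenon: under nondegenerate noise, each player of any finite game comes arbitrarily close to a pure strategy in finite expected time.

Their estimate of this time is very large, and it allows different players to be almost pure at different moments. This leaves a quantitative question:

> *How long can noisy regularized learning avoid the pure strategy profiles of a game?*

**Contributions and related work.** The answer is governed by the lead $L$ that one action must have in cumulative score to be played with probability $1-\varepsilon$. Our first result reads as follows:

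> *In every game, all players are almost pure at once within expected time $\exp(L^{1/2+o(1)})$.*

The corresponding exponent in [4, Theorem 1] is at least of order $L^2$, and for exponential weights it is exponential in $L$. We also dispense with the growth condition of [4] on the regularizer, and the noise may depend on the whole history of play. Our second result is a converse:

> *No exponent below $1/2$ holds uniformly over games and noise coefficients.*

The dynamics we study go back to Mertikopoulos and Moustakas [15] and Bravo and Mertikopoulos [1], and the estimate of [4] adapts a Lyapunov function of Imhof [12]. Finer information is available under structural assumptions. Engel and Piliouras [8] describe the invariant measures of a different stochastic replicator equation in zero-sum games. Lotidis et al. [14] estimate escape and hitting times around equilibrium in monotone games, and Cauvin and Mertikopoulos [5] bound the time to approach a minimizer under Lévy noise. We know of no earlier improvement of [4, Theorem 1] in its full generality.

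Our upper bound uses the fact that FTRL preserves volume in score space [9]. Cheung and Piliouras [6] earlier used volume to derive extreme play for discrete-time learning in zero-sum games. Exit times of incompressible flows with Brownian noise are studied in [13], but our domain is unbounded and variable noise destroys the invariance of volume. We therefore apply the volume argument to a deterministic control problem, borrowing the reachable-set viewpoint of Burago, Ivanov and Novikov [2].

The lower bound builds on two known mechanisms: transport caused by state-dependent diffusion [3], and hyperbolicity produced by alternating piecewise linear shears [7].

## 2. Preliminaries

**2.1. Finite games.** Each player $i$ has $n_i\ge2$ actions and a payoff function with $|u_i|\le V$. We put $n=\sum_i n_i$ and write $\mathcal X$ for the product of the players' simplices. The payoff field is $v_{i\alpha}(x)=u_i(\alpha;x_{-i})$. A mixed strategy $x_i$ is *$\varepsilon$-pure* if $\max_\alpha x_{i\alpha}\ge1-\varepsilon$. Throughout, $0<\varepsilon<1/2$.

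**2.2. Regularized learning.** Player $i$ converts a score vector $y_i\in\mathbb R^{n_i}$ into the strategy
$$Q_i(y_i)=\arg\max_{x_i}\Big\{\langle y_i,x_i\rangle-\sum\nolimits_\alpha\theta_i(x_{i\alpha})\Big\}.$$
We keep the standing assumptions of [4]: the kernel $\theta_i$ is smooth on $(0,1)$, with $\theta_i'(0^+)=-\infty$, $\inf\theta_i''>0$ and $\theta_i'''<0$. Then $Q_i$ is smooth and Lipschitz, and $x_i=Q_i(y_i)$ is characterized by
$$\theta_i'(x_{i\alpha})-\theta_i'(x_{i\beta})=y_{i\alpha}-y_{i\beta}.\tag{1}$$
Define
$$L_{i,\varepsilon}=\theta_i'(1-\varepsilon)-\theta_i'\Big(\frac{\varepsilon}{n_i-1}\Big),\qquad L_\varepsilon=\max_iL_{i,\varepsilon}.$$
By (1), $x_i$ is $\varepsilon$-pure whenever one score leads all the others by at least $L_{i,\varepsilon}$. For $n_i=2$ this condition is also necessary.

## 3. The stochastic dynamics

We consider
$$dY(t)=v(X(t))\,dt+dM(t),\qquad X(t)=Q(Y(t)),\tag{S-FTRL}$$
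where $M$ is a continuous $\mathbb R^n$-valued martingale for a filtration $(\mathcal F_t)$.

**Assumption 1.** We have $d[M](t)=\Sigma(t)\,dt$, where $\sigma_{\min}^2I\preceq\Sigma(t)\preceq\sigma_{\max}^2I$ for constants $0<\sigma_{\min}\le\sigma_{\max}$.

The model of [4] is the special case $dM=\sigma(X)\,dW$, with $\sigma$ Lipschitz and $W$ a Brownian motion. Let $\tau_{i,\varepsilon}$ be the first time that player $i$ is $\varepsilon$-pure, and let $\tau_\varepsilon\ge\max_i\tau_{i,\varepsilon}$ be the first time that all players are $\varepsilon$-pure together. Assuming also that $\theta_i'''/(\theta_i'')^2$ is bounded, [4, Theorem 1] gives
$$\mathbb E[\tau_{i,\varepsilon}]\lesssim \frac{e^\lambda}{\lambda},\qquad\lambda=\Theta\Big(\frac{1+\sigma_{i,\max}^2}{\sigma_{i,\min}^2}\,\theta_i''\Big(\frac{\varepsilon}{n_i-1}\Big)^2\Big),\tag{2}$$
where $\sigma_{i,\min},\sigma_{i,\max}$ are the ellipticity bounds for the noise of player $i$.

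## 4. Analysis and results

### 4.1. Reaching a pure profile

**Theorem 1.** *Suppose Assumption 1 holds and let $\Lambda=2+VL_\varepsilon/\sigma_{\min}^2$. For every game and every initial score,*
$$\mathbb E[\tau_\varepsilon]\le\frac{L_\varepsilon^2}{\sigma_{\min}^2}\exp\big(C\sqrt\Lambda\,\log^{3/2}\Lambda\big),$$
*where $C$ depends only on $n$ and $\sigma_{\max}/\sigma_{\min}$. The same bound holds for $\tau_{i,\varepsilon}$ with $L_{i,\varepsilon}$ in place of $L_\varepsilon$.*

The table compares the orders of the resulting bounds on the *logarithm* of the expected time as $\varepsilon\to0$.

| Kernel | Bound (2), one player | Theorem 1, all players |
|---|---|---|
| $z\log z$ | $\varepsilon^{-2}$ | $\log^{1/2}(1/\varepsilon)\,(\log\log(1/\varepsilon))^{3/2}$ |
| $-z^q$, $0<q<1$ | $\varepsilon^{-(4-2q)}$ | $\varepsilon^{-(1-q)/2}\log^{3/2}(1/\varepsilon)$ |
| $-\log z$ | $\varepsilon^{-4}$ | $\varepsilon^{-1/2}\log^{3/2}(1/\varepsilon)$ |

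The dependence on the noise level improves too. For fixed $\varepsilon$ and $\sigma_{\max}/\sigma_{\min}$, the exponent is of order $1/\sigma_{\min}$ up to logarithms, against $1/\sigma_{\min}^2$ in (2). On the other hand, our constant involves the actions and the noise of all players.

**Corollary 1.** *Under Assumption 1, the limit set of $X(t)$ almost surely contains a pure strategy profile.*

The proofs are in Appendix A, and the square root has a simple informal explanation. Because the drift is incompressible, an extra push of size $\eta$ can separate the scores by $L$ in time about $L/\eta$. The noise imitates this push at a cost of about $\eta L$ in log-probability. On the way the scores pass through about $1/\eta$ ties, each with a logarithmic cost. The two costs balance at $\eta\approx L^{-1/2}$.

### 4.2. Optimality of the exponent

We now let all players use one kernel with $|\theta'(z)|=O(1/z)$ as $z\to0$. This covers the three kernels above.

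**Theorem 2.** *Fix such a kernel, $V>0$, $0<\sigma_{\min}<\sigma_{\max}$ and $\gamma<1/2$. For all sufficiently small $\varepsilon$ there exist a game with six players, two actions each and payoffs bounded by $V$, an initial score, and a Lipschitz function $\sigma\colon\mathcal X\to[\sigma_{\min},\sigma_{\max}]$ such that, under the noise $dM=\sigma(X)\,dW$, some player $i$ has*
$$\mathbb E[\tau_{i,\varepsilon}]\ge\exp(L_\varepsilon^{\gamma}).$$

Combining the two theorems gives the following.

**Corollary 2.** *With these parameters fixed, let $\mathcal T(\varepsilon)$ be the supremum of $\mathbb E[\tau_\varepsilon]$ over all such games, initial scores and noises satisfying Assumption 1. Then*
$$\log\mathcal T(\varepsilon)=L_\varepsilon^{1/2+o(1)}.$$
*This remains true for the hitting time of a single player, and if only Lipschitz state-dependent noise is allowed.*

In Theorem 2, the game and the function $\sigma$, including its Lipschitz constant, depend on $\varepsilon$. Both (2) and Theorem 1 are uniform over these choices, and it is in this sense that the exponent is sharp.

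The construction, given in Appendix B, uses three pairs of players, each cycling as in Matching Pennies. One pair acts as a clock. Once per clock cycle the other two pairs shear each other's phases, so that small displacements determine the phases a few cycles later. Switching between two noise intensities biases these future phases. A weak coupling turns the bias into a restoring force on the three amplitudes.

## 5. Concluding remarks

Theorems 1 and 2 identify the worst-case time to pure play up to the $o(1)$ term in the exponent. They do not determine the best rate for a game and a Lipschitz noise coefficient that stay fixed as $\varepsilon\to0$, which may be smaller. We also do not know whether fewer than six players suffice in Theorem 2, or whether the logarithmic factor in Theorem 1 is needed.

## Appendix A. Proofs for Section 4.1

In this appendix, constants depend only on $n$ and $\sigma_{\max}/\sigma_{\min}$.

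### A.1. The drift in score space

Let $\operatorname{sep}(y)=\min_{i,\,\alpha\ne\beta}|y_{i\alpha}-y_{i\beta}|$.

**Lemma A.1.** *The field $v\circ Q$ is divergence-free, and $\|DQ(y)\|\le C/\operatorname{sep}(y)$.*

*Proof.* The first claim holds because $v_i\circ Q$ does not depend on $y_i$.

For the second, fix a player and put $g_\alpha=1/\theta''(x_\alpha)$. Differentiating (1) gives $DQ=\operatorname{diag}(g)-gg^\top/\sum_\alpha g_\alpha$. This matrix is positive semidefinite, with trace at most $2\sum_{\beta\ne\alpha}g_\beta$ for any $\alpha$. Choose $\alpha$ with the highest score. Since $\theta''$ decreases,
$$\operatorname{sep}(y)\le y_\alpha-y_\beta=\int_{x_\beta}^{x_\alpha}\theta''\le\frac1{g_\beta}\qquad(\beta\ne\alpha).\qquad∎$$

Fix $L>0$ and let $\Lambda=2+VL/\sigma_{\min}^2$. It suffices to bound the hitting time of $\{\operatorname{sep}\ge L\}$. Measure scores in units of $\ell=L/\Lambda$ and time in units of $\ell^2/\sigma_{\min}^2$. The target becomes $\{\operatorname{sep}\ge\Lambda\}$, the noise satisfies $I\preceq\Sigma\preceq CI$, and the drift becomes $b(y)=\ell\sigma_{\min}^{-2}v(Q(\ell y))$.

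Since $V\ell\le\sigma_{\min}^2$, Lemma A.1 gives $|b|\le C$ and $\|Db\|\le C/\operatorname{sep}$. With $d=1+\operatorname{sep}$, it follows that
$$|b(y')-b(y)|\le C/\sqrt{d(y)}\qquad\text{whenever }|y'-y|\le\sqrt{d(y)}.\tag{A.1}$$
Indeed, if $d(y)\ge16$ then $\operatorname{sep}\ge d(y)/2$ on the segment $[y,y']$. Otherwise (A.1) follows from $|b|\le C$.

### A.2. A cheap path to the target

Put $\eta=\sqrt{\log\Lambda/\Lambda}$ and $\mathcal W=\eta^2+1/d$. A *path* is a solution of $\dot z=b(z)+u(t)$ on some $[0,T]$, with $u$ piecewise constant and $|u|\le\eta$. Its *cost* is $\int_0^T\mathcal W(z)\,dt$.

**Lemma A.2.** *For every open ball $B$ of radius $1/4$, some path from $B$ to $\{\operatorname{sep}\ge4\Lambda\}$ has cost at most $S_*=C\sqrt\Lambda\log^{3/2}\Lambda$.*

*Proof.* Let $S(y)$ be the infimum of the costs of paths from $B$ to $y$. Its strict sublevel sets are open, because a fixed control defines a homeomorphism and the cost depends continuously on the starting point. The set $\Omega=\{S<S_*\}$ lies in a ball of radius $1+CS_*/\eta^2$.

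Suppose that $\operatorname{sep}<4\Lambda$ on $\Omega$. For $\lambda>0$ to be chosen, define
$$f=\big(e^{-S/\lambda}-e^{-S_*/\lambda}\big)^+,\qquad \mathcal I=\int_\Omega\mathcal We^{-S/\lambda}\,dy.$$

Let $\Phi_t$ be the flow of $b+u$ for a constant $u$ with $|u|\le\eta$. Extending paths gives $S\circ\Phi_t\le S+t\mathcal W+Ct^2$, so $\int(f-f\circ\Phi_t)^+\le t\mathcal I/\lambda+O(t^2)$. As $\Phi_t$ preserves volume, the negative part has the same integral. Hence
$$\|f-f\circ\Phi_t\|_{L^1}\le2t\mathcal I/\lambda+O(t^2).$$
For bounded $\psi\in C^1$ we have $\int f\,(\psi\circ\Phi_t-\psi)=\int(f-f\circ\Phi_t)\,\psi\circ\Phi_t$. Dividing by $t$ and letting $t\downarrow0$ yields
$$\Big|\int f\,(b+u)\cdot\nabla\psi\Big|\le2\|\psi\|_\infty\,\mathcal I/\lambda.\tag{A.2}$$

Choose a continuous $k\ge0$ with $k(s)=\eta^2+1/(1+|s|)$ for $|s|\le4\Lambda$ and $\int_{\mathbb R}k\le C\log\Lambda$. Apply (A.2) to $\psi(y)=\int_0^{y_{i\alpha}-y_{i\beta}}k$ with $u=\pm\eta e_{i\alpha}$, and subtract. The drift cancels, leaving
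$$\int f(y)\,k(y_{i\alpha}-y_{i\beta})\,dy\le\frac{C\log\Lambda}{\eta\lambda}\,\mathcal I.$$
On $\Omega$ we have $\mathcal W\le\sum_{i,\alpha\ne\beta}k(y_{i\alpha}-y_{i\beta})$. Taking $\lambda$ to be a large multiple of $\sqrt{\Lambda\log\Lambda}$ therefore gives $\int f\mathcal W\le\mathcal I/2$.

Now $\mathcal I=\int f\mathcal W+e^{-S_*/\lambda}\int_\Omega\mathcal W$, and $S=0$ on $B$. Consequently
$$\eta^2\operatorname{vol}(B)\le\mathcal I\le Ce^{-S_*/\lambda}(1+S_*/\eta^2)^n.$$
This fails when $S_*$ is a sufficiently large multiple of $\lambda\log\Lambda$. ∎

### A.3. Following the path

The next lemma uses the standard barrier for nondivergence-form equations, on a tube that narrows near ties.

**Lemma A.3.** *If $z$ is a path of cost at most $S_*$ and $|Y(0)-z(0)|\le1/2$, then*
$$\mathbb P\big(|Y(t)-z(t)|^2<d(z(t))\text{ for all }t\le T\mid\mathcal F_0\big)\ge\tfrac12e^{-CS_*}.$$

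*Proof.* Put $r^2=d(z(t))$, which is $C$-Lipschitz in $t$, and $w=1-|Y-z|^2/r^2$. Stop when $w$ reaches $0$.

By (A.1), the drift of $Y-z$ has norm at most $\eta+C/r$. By Itô's formula, $w$ has drift at least $-C(1+\eta r)/r^2$, and its quadratic variation grows at rate at least $4(1-w)/r^2$. Thus, with $\beta=C(1+\eta r)+2$, the drift of $w^2$ is at least
$$\frac{4-2\beta w}{r^2}\ge-\frac{\beta^2w^2}{4r^2}\ge-C\,\mathcal W(z)\,w^2.$$
The stopped process $w^2\exp\big(C\int_0^t\mathcal W(z)\big)$ is therefore a bounded submartingale. It starts at or above $9/16$. At time $T$ it vanishes if the tube has been left, and it is at most $e^{CS_*}$ otherwise. ∎

*Proof of Theorem 1 and Corollary 1.* Cover $\mathbb R^n$ by countably many balls of radius $1/4$, and fix a path from Lemma A.2 for each. These paths last at most $T_*=S_*/\eta^2$. A process that stays in the tube ends in $\{\operatorname{sep}\ge\Lambda\}$, since $s-\sqrt{2(1+s)}\ge s/4$ for $s\ge8$.

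By Lemma A.3, conditionally on any $\mathcal F_t$, the target is hit during $[t,t+T_*]$ with probability at least $\frac12e^{-CS_*}$. The mean hitting time is thus at most $2T_*e^{CS_*}$. Restoring the units and taking $L=L_\varepsilon$ or $L=L_{i,\varepsilon}$ proves the theorem.

The same estimate shows that, almost surely, for each integer $k\ge3$ all players are $1/k$-pure at some common time after $k$. There are finitely many pure profiles, so one of them is a limit point. ∎

## Appendix B. Proofs for Section 4.2

A linear change of time multiplies the payoffs and $\sigma^2$ by the same constant, so we may take $V=2$.

Describe each player by the difference $p$ of their two scores. Let $s(p)$ be the difference of the two action probabilities, and let $\pi=(1+s)/2$. By (1) and the assumption on the kernel, $|s(p)-\operatorname{sgn}p|\le C/(1+|p|)$. Hence
$$|s(p)-\operatorname{sgn}\bar p|\le\frac{CE}{E+|\bar p|}\qquad\text{if }|p-\bar p|\le E\text{ and }E\ge1.\tag{B.1}$$

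Any multi-affine function of the *other* players' variables $s(\cdot)$ can be prescribed as the drift of $p$: use it as the payoff of the first action, and give the second action payoff $0$.

The six score differences have noise $\mathsf M=\int\varsigma\,d\mathsf W$, where $\mathsf W$ is a standard Brownian motion in $\mathbb R^6$ and $\varsigma=\sqrt2\,\sigma$. Until the last step of the proof, $\varsigma$ is an adapted process taking the two values $\varsigma_-=\sqrt2\,\sigma_{\min}$ and $\varsigma_+=\sqrt2\,\sigma_{\max}$.

### B.1. A cycling pair

For $z=(p,q)$ and $0<\delta\le1$, define
$$B_\delta(z)=\big(-s(q),\ \delta\pi(p)-\pi(-p)\big),\qquad H_\delta(z)=|q|+\delta p^++p^-.$$
A bar over a function means that $s$ is replaced by $\operatorname{sgn}$. The flow $\mathcal R_t$ of $\bar B_\delta$ preserves area and the *amplitude* $H=H_\delta$. Starting from $(0,-H)$, it spends time $2H/\delta$ in $\{p>0\}$, then time $H$ in $\{p<0<q\}$, and then time $H$ in $\{p,q<0\}$.

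The *phase* $\phi$ is the time elapsed since $(0,-H)$, divided by $H$. On each quadrant, $\phi=\text{const}\pm p/H$. For $\delta=1$ we have $H=\|z\|_1$ and $\phi\in\mathbb R/4\mathbb Z$, and the axes correspond to integer phases.

**Lemma B.1.** *Suppose that on $[0,T]$*
$$z(t)=z(0)+\int_0^t\omega\,[B_\delta(z)+(f,0)]\,dt'+e(t),$$
*where $\omega(t)\ge0$, $|f(t)|\le1/4$, $e(0)=0$, $|e(t)|\le E$ and $E\ge1$. Let $H_*=H(z(0))\ge2$, $\Omega(t)=\int_0^t\omega$ and $\mathcal K=\int_0^T\omega|f|$. Let $\Theta\ge\max\{1/\delta,\Omega(T)/H_*\}$ and $\mathcal E=\Theta^2E\log H_*$. There are $c,C>0$, depending only on the kernel, such that if $\mathcal E+\mathcal K\le cH_*$, then*
$$\Big|H(z(t))-H_*-\int_0^t\omega f\,\partial_pH(z-e)\,dt'\Big|\le C\mathcal E,\qquad|z(t)-\mathcal R_{\Omega(t)}z(0)|\le C\Theta(\mathcal E+\mathcal K).$$

*Proof.* Use $\Omega$ as the time variable. Follow the Lipschitz path $\tilde z=z-e=(\tilde p,\tilde q)$ until $H(\tilde z)$ leaves $[H_*/2,2H_*]$.

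In the strip $|\tilde p|\le H_*/4$ we have $|\tilde q|\ge H_*/4$, so by (B.1) $\tilde p$ is monotone with speed between $1/2$ and $2$. Likewise, $\tilde q$ crosses the strip $|\tilde q|\le H_*/4$ monotonically, with speed between $\delta/2$ and $2$. In particular, $\tilde z$ spends zero time on the axes.

There are at most $C\Theta$ such crossings. By (B.1), each contributes at most $CE\delta^{-1}\log H_*$ to the integrated error from the corresponding coordinate. Outside its strip, that error is at most $CE/H_*$. Therefore
$$\int|B_\delta(z)-\bar B_\delta(\tilde z)|\,d\Omega\le C\mathcal E.$$
Since $\nabla H\cdot\bar B_\delta=0$, the first estimate follows. For small $c$, it also shows that $H(\tilde z)$ never leaves $[H_*/2,2H_*]$.

Next, $\nabla\phi\cdot\bar B_\delta=1/H$ and $|\nabla\phi|\le C/(\delta H_*)$. The phase of $\tilde z$ thus differs from $\phi(z(0))+\Omega/H_*$ by at most $C\Theta(\mathcal E+\mathcal K)/H_*$. The second estimate follows from $|\partial z/\partial H|\le C/\delta$ and $|\partial z/\partial\phi|\le CH_*$. ∎

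### B.2. The game

Fix an integer $m\ge2$ and let $K\to\infty$. From now on, constants may depend on $m$, $\varsigma_\pm$ and the kernel, but not on $K$. All $o(1)$ terms are uniform in the states considered. Set
$$\delta=K^{-14},\quad R=K^{4m+277/2},\quad A=\delta^{-9}R,\quad P=A/\delta,\quad\rho=\sqrt P,\quad\omega=2R/A,$$
and let $\Gamma=R/\rho=K^{2m-3/4}$. A clock cycle will last about $2P$, so $\rho$ is the size of the noise over one cycle.

The players form three pairs $z_j=(p_j,q_j)$, $j=0,1,2$, where $z_0$ is the clock. Put
$$\chi_1=\pi(-p_0)\pi(q_0),\qquad\chi_2=\pi(-p_0)\pi(-q_0),\qquad g(p,q)=4+2s(p)+s(q),$$
$$\omega_1=\omega\,[\chi_1+K\chi_2\,g(z_2)],\qquad\omega_2=\omega\,[\chi_2+K\chi_1\,g(z_1)].$$
The drifts of the three pairs are
$$\begin{aligned}b_0&=B_\delta(z_0)+\delta^{-4}\rho^{-1}\big(s(p_1)s(q_1),\,0\big),\\ b_1&=\omega_1B_1(z_1)+\rho^{-1}(1,0),\\ b_2&=\omega_2B_1(z_2)+\rho^{-1}\big(s(q_1),\,0\big).\end{aligned}$$
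Each component is bounded by $2$ and multi-affine in the other players' variables, so these drifts define a game.

We write $Z=(z_1,z_2)$ and use the coordinates $\xi=(h,r_1,r_2,\phi_1,\phi_2)$, where $h=H_\delta(z_0)/A$, $r_j=\|z_j\|_1/R$ and $\phi_j$ is the phase of $z_j$. We identify $\xi$ with $(h,Z)$. The quantity to be confined, and the signs that will drive it, are
$$a=\frac1\rho\Big(\delta^3\big(H_\delta(z_0)-A\big),\ \|z_1\|_1-R,\ \|z_2\|_1-R\Big),$$
$$\mathbf f(\xi)=\big(\operatorname{sgn}(p_1q_1),\ \operatorname{sgn}p_1,\ \operatorname{sgn}(p_2q_1)\big).$$

**The ideal dynamics.** Replace $s$ by $\operatorname{sgn}$, and drop the noise and the terms in $\rho^{-1}$. Then all amplitudes are constant, and $Z$ moves only during two consecutive *stages* of length $hA$. Stage $j$ is the interval on which $\bar\chi_j=1$. Viewing $\bar g$ as a function of the phase, put
$$\ell_j=\frac{2h}{r_j},\qquad F_j(\vartheta)=\frac{r_j}{r_{3-j}}\int_0^{\ell_j}\bar g(\vartheta+u)\,du.$$
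Stage $j$ adds $KF_j(\phi_j)$ to $\phi_{3-j}$ and adds $\ell_j$ to $\phi_j$. Let $G$ be the map on $\xi$ given by stage 1 followed by stage 2.

Read the indices of $\ell$ and $F$ modulo $2$, and set $\vartheta_{-1}=\phi_2-\ell_2$, $\vartheta_0=\phi_1$ and
$$\vartheta_{l+1}=\vartheta_{l-1}+\ell_l+KF_{l+1}(\vartheta_l).\tag{B.2}$$
The phases of $G^k(\xi)$ are then $(\vartheta_{2k},\ \vartheta_{2k-1}+\ell_2)$.

On the region $h,r_1,r_2\in[0.9,1.1]$, each $\vartheta_l$ with $0\le l\le2m$ is a $CK^l$-Lipschitz function of $\xi$. There we also have $1<\ell_j<3$, and $\bar g$ takes the values $1,3,5,7$ on the four quadrants. Hence $F_j$ is piecewise affine, with breakpoints $\mathbb Z\cup(\mathbb Z-\ell_j)$, and
$$3/2\le|F_j'|\le8.\tag{B.3}$$

### B.3. One clock cycle

Call a state *admissible* if $|a|\le\Gamma/\sqrt K$, $q_0<0$ and $A/2\le p_0\le3A/2$. In that case $h,r_1,r_2=1+o(1)$. Call it *clear* if $\phi_1$ and $\phi_2$ are at distance at least $1/K$ from $\mathbb Z$.

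Given an admissible state at time $t_k$, with coordinates $\xi_k=(h_k,Z(t_k))$, define the $\mathcal F_{t_k}$-measurable times
$$t_k^+=t_k+2h_kP-A-p_0(t_k),\qquad t_{k+1}=t_k^++2A+2h_kA.$$
For the ideal clock started at $z_0(t_k)$, the two stages fill $[t_k^++A,\,t_{k+1}-A]$, and $p_0=A$ at time $t_{k+1}$. Put $\xi_k^+=(h_k,Z(t_k^+))$ and
$$N_k=1+\sup_{[t_k,t_{k+1}]}\frac{|\mathsf M-\mathsf M(t_k)|}{\rho}+\sup_{[t_k^+,t_{k+1}]}\frac{|\mathsf M-\mathsf M(t_k^+)|}{\sqrt\delta\,\rho}.$$
The two intervals have lengths $O(P)$ and $O(\delta P)$. The exponential martingale inequality thus gives, for every choice of $\varsigma$,
$$\mathbb P(N_k>x\mid\mathcal F_{t_k})\le Ce^{-cx^2}.\tag{B.4}$$

**Lemma B.2.** *Suppose the state at $t_k$ is admissible and $N=N_k\le\Gamma/K$. Then:*

*(a) Throughout the cycle, $|z_0|\le2P$ and $\|z_1\|_1,\|z_2\|_1\le2R$. At time $t_{k+1}$, $q_0<0$ and $A/2\le p_0\le3A/2$.*

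*(b) On any $[t,t']\subseteq[t_k,t_k^+]$, the increment of $Z$ equals that of its noise up to $O((t'-t)/\rho+\delta\rho N)$.*

*(c) $\xi_k^+=\xi_k+O(N/\Gamma)$ and $\xi_{k+1}=G(\xi_k^+)+O(N/\Gamma)$.*

*(d) $|a(t_{k+1})-a(t_k)|\le CN$. If $\xi_k$ is clear and $N\le K$, then*
$$a(t_{k+1})-a(t_k)=2\mathbf f(\xi_k)+\zeta_k+o(1)N,$$
*where $\zeta_k$ is a random vector with $\mathbb E[\zeta_k\mid\mathcal F_{t_k}]=0$ and $|\zeta_k|\le CN_k$.*

*Proof.* We repeatedly use the following consequence of (B.1). If $\bar p(t)=O(P)$ is monotone with speed at least $\nu$, and $|p-\bar p|\le D$ with $D\ge1$, then
$$\int|s(p)-\operatorname{sgn}\bar p|\,dt\le CD\nu^{-1}\log K.\tag{B.5}$$

*Step 1: The clock.* Apply Lemma B.1 to $z_0$ with $E=\rho N$, $\Theta=C/\delta$ and $\mathcal K\le C\delta^{-4}\rho$. The clock stays within $D_0=C\delta^{-5}\rho N=o(A)$ of the ideal clock, which proves the claims about $z_0$ in (a). By (B.5), over the whole cycle,
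$$K\omega\int|\chi_j-\bar\chi_j|\,dt\le CK\delta^{8}D_0\log K\le\delta\rho N,\tag{B.6}$$
where $\bar\chi_j$ is evaluated along the ideal clock. Both $\bar\chi_j$ vanish on $[t_k,t_k^+]$, so (b) follows.

*Step 2: The two stages.* On $[t_k^+,t_{k+1}]$, let $\bar z_1,\bar z_2$ be the ideal trajectories started from $Z(t_k^+)$ and driven by the ideal clock. Let $\Omega_j$ and $\bar\Omega_j$ be the integrals, from $t_k^+$, of $\omega_j$ and of its ideal version.

Apply Lemma B.1 to $z_j$ with $f=0$ and $\Theta=CK$, placing the noise and the $\rho^{-1}$ term in $e$. We may take $E=C\sqrt\delta\rho N$, and we obtain
$$|z_j-\bar z_j|\le CK^3E\log K+2|\Omega_j-\bar\Omega_j|.$$
By (B.6), $\Omega_{3-j}-\bar\Omega_{3-j}$ equals $O(E)$ plus the integral of $K\omega\,[g(z_j)-\bar g(\bar z_j)]$ over the elapsed part of stage $j$. During that stage, the coordinates of $\bar z_j$ have speed $\omega$ and $O(1)$ monotone pieces. Using (B.5), we obtain in turn:

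- $|z_1-\bar z_1|\le CK^3E\log K$ until the end of stage 1;
- $|z_2-\bar z_2|\le CK^4E\log^2K$ throughout;
- $|z_1-\bar z_1|\le CK^5E\log^3K$ throughout.

Since $\sqrt\delta=K^{-7}$, this gives
$$|z_j-\bar z_j|\le C\rho N/K\le CR/K^2\qquad\text{on }[t_k^+,t_{k+1}].\tag{B.7}$$
Together with (b), this completes (a) and proves (c) for the coordinates of $Z$.

*Step 3: The amplitudes.* By the first estimate of Lemma B.1, the increment of the first component of $a$ is
$$\frac1A\int_{t_k}^{t_{k+1}}s(p_1)s(q_1)\,\partial_pH_\delta(z_0-e)\,dt+o(1)N,$$
where $e$ is the clock's noise. Outside a set of times of measure $O(D_0)=o(A)$, the last factor in the integral equals $-1$ during the stages and $\delta$ otherwise.

The stages contribute $o(1)$. Indeed, $\operatorname{sgn}(\bar p_1\bar q_1)$ has period $2$ and mean zero as a function of the phase. Stage 1 advances that phase by $2+o(1)$ at constant speed. In stage 2 its speed is piecewise constant with $O(1)$ pieces, and a full turn takes time $O(A/K)$. The ideal integral over the stages is therefore $o(A)$. By (B.5) and (B.7), passing to the true trajectory changes it by $O(AK^{-2}\log K)$.

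The increment is thus
$$\frac1P\int_{t_k}^{t_k^+}s(p_1)s(q_1)\,dt+o(1)N.$$
In particular $h_{k+1}-h_k=O(\delta^6N/\Gamma)$, which completes (c). The bound $CN$ in (d) now follows from (b) and (B.7).

Finally, suppose $\xi_k$ is clear and $N\le K$. On $[t_k,t_k^+]$, the coordinates of $Z$ start at distance at least $R/(2K)$ from zero and move by $O(\rho K)=o(R/K)$. Their signs are therefore constant, and $s=\operatorname{sgn}+o(1)$ along them. Also $t_k^+-t_k=(2+o(1))P$. The formula in (d) follows from the definition of the drifts, (B.6) and (B.7). The first component of $\zeta_k$ is $0$. The other two are the increments over $[t_k,t_k^+]$ of the noise of $z_j$, paired with $\rho^{-1}(\operatorname{sgn}p_j(t_k),\operatorname{sgn}q_j(t_k))$. ∎

### B.4. Biasing the future phases

Let $\mu=K^{-2m}$, $\rho_2=R\mu=K^{-3/4}\rho$ and $\rho_1=K^{1/4}\rho_2$.

**Lemma B.3.** *There is $c_0>0$ with the following property for all large $K$. Fix a unit vector $w\in\mathbb R^3$ and a point $(h,Z')$ with $h,r_1,r_2\in[0.95,1.05]$. Let $U_1,U_2$ be independent standard Gaussian vectors in $\mathbb R^4$, and put $Z''=Z'+\varsigma_-\rho_1U_1$. There is a measurable choice $\varsigma=\varsigma(w,h,Z'')\in\{\varsigma_-,\varsigma_+\}$ for which*
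$$\hat\xi=G^m(h,\,Z''+\varsigma\rho_2U_2)$$
*satisfies $\mathbb E[w\cdot\mathbf f(\hat\xi)]\le-c_0$. Moreover, with probability $1-o(1)$, its phases satisfy $\operatorname{dist}(\hat\phi_1,\mathbb Z)\ge K^{-1/8}$ and $\operatorname{dist}(\hat\phi_2,\mathbb Z)\ge2/K$.*

*Proof.* Choose the value of $\varsigma$ that minimizes the conditional expectation of $w\cdot\mathbf f(\hat\xi)$ given $Z''$.

*Step 1: Reduction to an arc.* Apply $\mathcal R_t$ to the first pair of $Z''$, with $t$ independent and uniform on $[0,K^{1/8}\rho_2]$. This flow preserves area and has speed $\sqrt2$, while the gradient of the density of $Z''$ has $L^1$ norm $O(1/\rho_1)$. The law of $Z''$ therefore changes by $O(K^{-1/8})$ in total variation.

With probability $1-o(1)$, we have $r_1,r_2\in[0.91,1.09]$ and the second pair lies at distance at least $K^{1/8}\rho_2$ from the axes. It thus suffices to fix such values of $r_1$ and of the second pair, and to let $\phi_1$ be uniform on an arc $I$ of length $K^{1/8}\mu/r_1$.

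*Step 2: Linearization.* On $I$, each $\vartheta_l$ is a piecewise affine function of $\phi_1$. By (B.2), (B.3) and induction,
$$|\vartheta_{l+1}'|\ge\tfrac32K|\vartheta_l'|-|\vartheta_{l-1}'|\ge K|\vartheta_l'|,$$
so $K^l\le|\vartheta_l'|\le CK^l$. For $l<2m$, the total variation of $\vartheta_l$ on $I$ is $o(1)$. By induction again, each $\vartheta_l$ with $l\le2m$ has $O(1)$ affine pieces.

Remove from $I$ the points where, for some $0\le l<2m$, $\vartheta_l$ lies within $K^{l+1/16}\mu$ of a breakpoint of $F_{l+1}$. The removed length is $O(K^{1/16}\mu)=o(|I|)$, and $O(1)$ intervals remain.

Fix one of these intervals. It corresponds to a straight segment in $\mathbb R^4$; let $\mathcal O$ be the $K^{1/32}\rho_2$-neighborhood of that segment. The set $\mathcal O$ avoids the coordinate hyperplanes, and by the Lipschitz bounds no $\vartheta_l$ with $0\le l<2m$ meets a breakpoint on it. Differentiating (B.2) with respect to $Z$ gives, on $\mathcal O$,
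$$|\nabla\vartheta_l|\le CK^l/R,\qquad|\nabla^2\vartheta_l|\le CK^l/R^2.$$
Hence $\rho_2\nabla\vartheta_{2m}$ is within $o(1)$ of a constant vector on $\mathcal O$. The norm $\nu$ of this vector lies in $[1/C,C]$, where the lower bound comes from $|\vartheta_{2m}'|\ge K^{2m}$.

For $Z''$ on the segment and either value of $\varsigma$, the point $Z''+\varsigma\rho_2U_2$ belongs to $\mathcal O$ with probability $1-o(1)$. On that event,
$$\hat\phi_1=\vartheta_{2m}(Z'')+\varsigma\nu U+o(1)|U_2|,\tag{B.8}$$
where $U$ is a standard normal variable independent of $Z''$. Also, $\vartheta_{2m-1}+\ell_2$ stays at distance at least $\frac12K^{-15/16}$ from $\mathbb Z$ on $\mathcal O$. These two facts prove the claims about the phases. The second also shows that the sign $\iota$ of $p_2$ at $\hat\xi$ is constant on this event.

*Step 3: The gain.* Consider the following step function of $\phi_1$:
$$\varphi=w_1\operatorname{sgn}(p_1q_1)+w_2\operatorname{sgn}p_1+\iota w_3\operatorname{sgn}q_1.$$
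It has mean zero and is not identically zero. Let $\varphi_\pm(\vartheta)=\mathbb E[\varphi(\vartheta+\varsigma_\pm\nu U)]$. By (B.8), the minimized conditional expectation equals $\min(\varphi_-,\varphi_+)(\vartheta_{2m}(Z''))+o(1)$.

Both $\varphi_\pm$ have mean zero, so the mean of their minimum over the circle is $-\frac12$ times the mean of $|\varphi_+-\varphi_-|$. This is strictly negative, because the two Gaussian Fourier multipliers differ at every nonzero frequency. By compactness in $(w,\nu,\iota)$, it is at most $-2c_0$ for a fixed $c_0>0$.

Finally, $\vartheta_{2m}$ is affine on each remaining interval, with slope at least $1/\mu$ in absolute value. Incomplete turns around the circle account for a total length $O(\mu)=o(|I|)$. Averaging over $I$ gives at most $-2c_0+o(1)$. ∎

We apply the lemma in cycle $k$ as follows. Let $Z'=Z(t_k^+-\rho_1^2-\rho_2^2)$. Let $U_1,U_2$ be the normalized increments of the Brownian motion driving $Z$ over the next two intervals, of lengths $\rho_1^2$ and $\rho_2^2$. Use the intensity $\varsigma(w,h_k,Z'')$ on the second interval, and $\varsigma_-$ during the rest of the cycle. We call this *steering with $w$*.

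Say that a cycle *fails* if $N_k>\Gamma/K$. Suppose that cycles $k,\dots,k+m-1$ start at admissible states and do not fail, and let $N^*$ be the largest of their variables $N$. By Lemma B.2(b),
$$Z(t_k^+)=Z''+\varsigma\rho_2U_2+O(K^{-1/4}\rho_2N^*).$$
Under $G^m$, this error changes the first phase by $O(K^{-1/4}N^*)$ and the second by $O(K^{-5/4}N^*)$. Each later error in Lemma B.2(c) passes through at most $m-1$ iterates of $G$, so it contributes $O(K^{2m-2}N^*/\Gamma)=O(K^{-5/4}N^*)$.

By Lemma B.3 and (B.4), whatever intensities are used after cycle $k$, we conclude that outside an event of conditional probability $o(1)$,
$$\xi_{k+m}\text{ is clear and }\ \mathbf f(\xi_{k+m})=\mathbf f(\hat\xi).\tag{B.9}$$

### B.5. Proof of Theorem 2

*Step 1: Confinement by adapted noise.* Start from an admissible state with $a=0$, and group the cycles into blocks of a fixed length $n_0$. Throughout each block, steer with $w=a/|a|$, evaluated at the start of the block. If $a=0$, take any unit vector.

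Stop at the first failed cycle, or at the first end of a block with $|a|>\Gamma/K$, and use $\varsigma_-$ from then on. For bookkeeping, the increments of $a$ in a failed cycle and after stopping are set to zero. Before stopping, Lemma B.2 gives $|a|\le(1+Cn_0)\Gamma/K$, so every cycle starts at an admissible state when $K$ is large.

Let $\mathsf d$ be the increment of $a$ over a block, and condition on the start of that block. The first $m$ cycles contribute at most $Cm$ to $\mathbb E[w\cdot\mathsf d]$. By Lemma B.2(d), Lemma B.3 and (B.9), every later cycle contributes at most $-2c_0+o(1)$. The exceptional events contribute only $o(1)$, because they have probability $o(1)$ and all increments are bounded in $L^2$ by (B.4). We can therefore fix $n_0$, independently of $K$, so that $\mathbb E[w\cdot\mathsf d]\le-1$.

We finish with the usual exponential drift argument [11]. The increment $\mathsf d$ has uniformly sub-Gaussian tails, and
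$$|a+\mathsf d|\le|a|+w\cdot\mathsf d+\frac{|\mathsf d|^2}{2|a|}.$$
So $|a|$ has drift at most $-1/2$ once it exceeds a constant. For a small $\lambda>0$ independent of $K$, this gives
$$\mathbb E\big[e^{\lambda|a+\mathsf d|}\big]\le e^{\lambda|a|}+C.$$
By Markov's inequality and (B.4), the probability of stopping within $\mathcal B$ blocks is at most
$$(1+C\mathcal B)e^{-\lambda\Gamma/K}+C\mathcal Be^{-c\Gamma^2/K^2}.$$
This is below $1/2$ for $\mathcal B=\lceil e^{\lambda\Gamma/(2K)}\rceil$.

Let $\mathcal D\subset\mathbb R^6$ be the open box in which the clock coordinates are smaller than $3P$, and the other coordinates smaller than $3R$, in absolute value. By Lemma B.2(a), its exit time satisfies $\mathbb E[\tau_{\mathcal D}]\ge P\mathcal B/2$.

*Step 2: Passing to state-dependent noise.* We use the classical solvability of the Bellman equation [10, Theorem 17.18]. If $\mathcal L_\pm$ are uniformly elliptic operators with smooth coefficients on $\overline{\mathcal D}$ and no zeroth-order term, and $\mathcal D$ is a bounded domain satisfying an exterior sphere condition, then
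$$\max(\mathcal L_-\Psi,\mathcal L_+\Psi)=-1\ \text{ in }\mathcal D,\qquad\Psi=0\ \text{ on }\partial\mathcal D$$
has a solution $\Psi\in C^2(\mathcal D)\cap C(\overline{\mathcal D})$.

Take $\mathcal L_\pm=\frac12\varsigma_\pm^2\Delta+b\cdot\nabla$, where $b=(b_0,b_1,b_2)$. The equation excludes interior minima, so $\Psi\ge0$. Itô's formula, applied to the process of Step 1, shows that the value $\Psi_0$ of $\Psi$ at the initial state is at least $P\mathcal B/2$.

Choose a smooth function $\varsigma\colon\mathbb R^6\to[\varsigma_-,\varsigma_+]$ that equals $\varsigma_+$ on the compact set $\{\Psi\ge1,\ \Delta\Psi\ge\varsigma_+^{-2}\}$, and equals $\varsigma_-$ outside a compact subset of $\{\Delta\Psi>0\}\subset\mathcal D$. On $\{\Psi\ge1\}$ we then have $\frac12\varsigma^2\Delta\Psi+b\cdot\nabla\Psi\ge-2$. Dynkin's formula, up to the exit from this set, gives for the corresponding diffusion
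$$\mathbb E[\tau_{\mathcal D}]\ge\frac{\Psi_0-1}{2}\ge\exp\Big(\frac\lambda2K^{2m-7/4}\Big).$$
As a function of the strategy profile, $\sigma=\varsigma/\sqrt2$ is smooth and constant near the boundary of $\mathcal X$. It is therefore Lipschitz.

*Step 3: Choice of parameters.* Given $\gamma<1/2$, choose $m$ with
$$\frac{2m-7/4}{4m+277/2}>\gamma.$$
For small $\varepsilon$, define $K$ by $3R=L_\varepsilon$. The player with score difference $p_1$ is not $\varepsilon$-pure anywhere in $\mathcal D$, so their hitting time is at least $\tau_{\mathcal D}$. For all sufficiently small $\varepsilon$, its expectation exceeds any fixed multiple of $\exp(L_\varepsilon^\gamma)$, which also absorbs the initial change of time. ∎
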